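\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal V}
\begin{document}

\title{\bfseries Stubborn Agents Can Force Permanent Fragmentation in Noisy Hegselmann--Krause Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small bounded noise synchronizes identical Hegselmann--Krause (HK) agents. We show that, together with suitably placed stubborn agents, it can instead split them forever, almost surely and from every initial state, including consensus. Let the noise be i.i.d.\ with support $[-\delta,\delta]$, and let the confidence bound $\epsilon$ be small enough for the constructions to fit in $[0,1]$. Such forcing is possible exactly when $0<\delta<\epsilon$, and then the number and sizes of the factions can be prescribed. As $\delta/\epsilon\to0$, the least number of distinct stubborn opinions needed is $\epsilon/(2\delta)+O(1)$, uniformly in the population size. Two stubborn opinions can force a split of a large population exactly when $\rho_*<\delta/\epsilon<1$, where $\rho_*=0.2107\ldots$ is a root of $\rho^3+\rho^2-5\rho+1$.
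\end{abstract}

\section{Introduction}

A basic task of opinion dynamics is to explain lasting social division. The Hegselmann--Krause (HK) model \cite{HK02} does so through bounded confidence: an agent averages only the opinions within $\epsilon$ of its own. Its clusters are fragile, however. Su, Chen and Hong \cite{SCH} proved that centered i.i.d.\ noise of any amplitude $0<\delta\le\epsilon/2$ almost surely merges them all.

Su, Guo, Chen and Chen \cite{SGCC} examined which variants of the model stay fragmented under noise. They proved that a single stubborn opinion synchronizes the population when $\delta$ is small, whereas two well separated prejudices divide it from every initial state. For two stubborn opinions they stated examples in which the outcome depends on the start, and they attributed robust cleavage to innate differences between agents. This leaves a question. \emph{Can stubborn agents divide a population of identical agents permanently, whatever its initial opinions?} Without noise they cannot, because identical agents who agree once agree forever. So the same noise would have to tear a consensus apart and then never bring the pieces together.

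Earlier work on stubborn agents addresses other issues. The noise-free model converges \cite{CW}, and has been explored numerically in \cite{HK15}. Models with Brownian noise and radical agents are studied in \cite{KPM,GGSP}. Under such noise no agent stays in one cluster forever; see \cite{GGHPS} for the exchange of mass between clusters. On a fixed network, stubborn agents cause perpetual ergodic fluctuation \cite{ACFO}. Simulations with state-dependent noise show clusters that repeatedly split and merge \cite{MFH}. We know of no earlier result in which identical HK agents pass almost surely from consensus to permanent fragmentation.

We answer the question affirmatively. Under bounded noise, a group of stubborn agents has a \emph{capacity}: it holds a small following forever, but a larger following dilutes its pull and drifts away. We arrange that the surplus wanders until it finds a group with room, much as particles do in internal diffusion limited aggregation \cite{LBG}. The proofs treat the noise as a control input, a method taken from \cite{Chen,SCH,SGCC}.

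Sec.~\ref{Secmodel} defines the model and shows that any faction sizes can be forced when $0<\delta<\epsilon$ and $\epsilon$ is small. Sec.~\ref{Secnumber} determines, up to an additive constant, how many stubborn opinions are needed. Sec.~\ref{Sectwo} finds the exact noise threshold for the two-opinion model of \cite{SGCC}. Sec.~\ref{Secex} gives an example with four agents, and Sec.~\ref{Secconc} concludes.

\section{Forced cleavage in the noisy HK model}\label{Secmodel}

\subsection{Noisy HK model with stubborn agents}

The \emph{free} agents $\V=\{1,\dots,n\}$, $n\ge2$, have opinions $x_i(t)\in[0,1]$. There are also finitely many \emph{stubborn} agents with constant opinions in $[0,1]$. The stubborn agents sharing an opinion form a \emph{camp}, and the list of camps with their sizes is the \emph{configuration}. An agent, or a point, \emph{sees} all agents within distance $\epsilon$ of it. Let $m_i(x)$ be the mean opinion of the agents, free or stubborn, that $i$ sees in the state $x$, itself included. As in \cite{SGCC},
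\begin{equation}\label{model}
x_i(t+1)=\Pi\big(m_i(x(t))+\xi_i(t+1)\big),\qquad i\in\V,
\end{equation}
where $\Pi$ is the projection onto the opinion interval. \emph{Throughout, the $\xi_i(t)$ are i.i.d.\ and the support of their law is $[-\delta,\delta]$}, as for uniform noise. The \emph{spread} of a state is $\max_i x_i-\min_i x_i$, and a \emph{consensus} is a state of spread $0$.

\begin{defn}
A configuration \emph{forces cleavage} if, for every $x(0)$, almost surely (a.s.) there is a partition of $\V$ into nonempty sets $\V_1,\V_2$ such that for all large $t$,
\begin{equation}\label{sep}
x_j(t)-x_i(t)>\epsilon\qquad\text{for all } i\in\V_1,\ j\in\V_2 .
\end{equation}
\end{defn}

\subsection{Factions of prescribed sizes}

\begin{thm}\label{thmsizes}
(a) Let $0<\delta<\epsilon\le1/(6s+6)$ and $n=k_1+\dots+k_s$, with $s\ge2$ and integers $k_j\ge1$. There are a configuration and intervals $U_1<\dots<U_s$, at mutual distances greater than $\epsilon$, with the following property. For every $x(0)$, a.s.\ there is a time at which each $U_j$ contains exactly $k_j$ free agents, and these agents never leave it.

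(b) If $\delta=0$ or $\delta\ge\epsilon$, no configuration forces cleavage.
\end{thm}

In all lemmas and proofs we measure opinions in units of $\epsilon$. Thus the confidence bound is $1$, the letter $\delta$ stands for $\delta/\epsilon$, and opinions lie in an interval $I$ of length $L=1/\epsilon$, which we translate as convenient.

A point is \emph{generic} if no camp is at distance exactly $1$ from it. A state is \emph{regular} if no free agent is at distance exactly $1$ from any other agent. A \emph{move} is a transition $x\to x'$ between regular states of $I^n$ with $|x_i'-m_i(x)|<\delta$ for all $i$. When the target of a move only has to satisfy strict inequalities, we tacitly perturb it to make it regular, keeping equal opinions equal.

\begin{lem}\label{lemcontrol}
Let $A$ be a relatively open subset of $I^n$ that the system cannot leave. If a finite sequence of moves leads from each regular state into $A$, then the system a.s.\ enters $A$ from every initial state.
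\end{lem}

An open interval $U=(c-r,c+r)$ is a \emph{well} if all its points see the same $b\ge1$ stubborn agents, and these have mean $c$. Its \emph{capacity} is $\lfloor b(r/\delta-1)\rfloor$.

\begin{lem}\label{lemwell}
Suppose that $k$ free agents lie in a well and see no other free agent. If $k$ is at most the capacity, they all lie in the well at the next step. If $k$ exceeds the capacity and they share the opinion $z$, then $|m_i-z|\le br/(k+b)<\delta$ for each of them.
\end{lem}

Let $b(z)$ be the number of stubborn agents seen from $z$, and let $\sigma(z)$ be their mean when $b(z)>0$.

\begin{lem}\label{lemfill}
Let $U_1<\dots<U_s$, $s\ge2$, be wells in $I$ at mutual distances greater than $1$, with centers $c_j$, radii $r_j$ and capacities $k_j\ge1$ summing to $n$. Suppose that for some $\gamma\in(0,\delta)$:
\begin{itemize}
\item[(i)] $n(1+r_j)<\delta\, b(c_j)$ for each $j$;
\item[(ii)] $b(z)>0$ and $|\sigma(z)-z|+n/b(z)\le\gamma$ for generic $z\in[c_1,c_s]$ outside the wells;
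\item[(iii)] $\min(z,c_1)-\gamma\le\sigma(z)\le\max(z,c_s)+\gamma$ for generic $z\in I$ with $b(z)>0$.
\end{itemize}
Then these wells have the property stated in Theorem \ref{thmsizes}(a).
\end{lem}

The three lemmas are proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{thmsizes}]
(a) Let $I=[0,L]$, so that $L\ge6s+6$, and fix $\gamma$ with $\delta/(2-\delta)<\gamma<\delta$. For a large integer $N$ put
\[
c_j=6j,\qquad r_j=\delta\Big(1+\frac{k_j+1/2}{2N}\Big)<1 .
\]
Place one stubborn agent at each point $(l+\frac12)/N$ of $I$, $l\in\mathbb Z$. Call the open intervals of radius $r_j$ about $c_j-1$ and $c_j+1$ the \emph{gaps}, and shift each stubborn agent in a gap to the nearer endpoint of that gap.

Every point of $U_j=(c_j-r_j,c_j+r_j)$ now sees exactly the $2N$ stubborn agents that were originally in $(c_j-1,c_j+1)$. So $U_j$ is a well of capacity $k_j$, and (i) holds for large $N$.

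Let $z\in[1,L-1]$ be generic and outside the wells. At most one end of $[z-1,z+1]$ lies in a gap, so $b(z)\ge N-O(1)$. With a uniform error $O(1/N)$, we may compute $\sigma(z)$ from Lebesgue measure subjected to the same shifts. The shifts preserve the mass and barycenter of each closed gap. Hence $\sigma(z)=z+O(1/N)$ if neither end lies in a gap.

Suppose next that $z-1=g+t$, where $g$ is the center of a gap of radius $r$ and $|t|<r$. The visible mass is that originally in $[g,z+1]$, and the shifts have raised its first moment by $r^2/2$. Therefore
\[
\sigma(z)-z=-\frac t2+\frac{r^2}{2(2+t)}+O(1/N).
\]
As $t$ runs from $-r$ to $r$, the main term decreases from $r/(2-r)$ to $-r/(2+r)$. The right end is symmetric. In all cases $|\sigma(z)-z|\le\delta/(2-\delta)+O(1/N)$, which gives (ii) and (iii) at these points for large $N$.

Inside the wells (iii) is clear. For $z<1$ it follows from $\sigma(z)=(z+1)/2+O(1/N)$, and $z>L-1$ is similar. Lemma \ref{lemfill} now proves (a).

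(b) If $\delta=0$, a consensus stays a consensus. Let $\delta\ge1$. Given a partition $(\V_1,\V_2)$ and $0<\delta'<\delta$, call a time step a \emph{squeeze} if the noise is at least $\delta'$ on $\V_1$ and at most $-\delta'$ on $\V_2$. Almost surely, for each partition, arbitrarily long runs of squeezes occur infinitely often. If \eqref{sep} holds after a squeeze, then $\Pi$ has not acted in that step.

Each agent sees itself, so $|m_i-x_i|\le1-1/K$, where $K$ is the total number of agents. Take $\delta'\in(1-1/K,1)$. As long as \eqref{sep} holds, each squeeze raises all opinions in $\V_1$ by a fixed positive amount or more. So \eqref{sep} cannot survive a long run of squeezes.
\end{proof}

The configuration in (a) depends on $\delta$, but it need not be tuned exactly. The capacities and conditions (i)--(iii) are unchanged by a small change of $\delta$.

\section{The number of stubborn opinions}\label{Secnumber}

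The construction above uses very many camps. We now find how many are needed.

\begin{thm}\label{thmnumber}
Let $0<\delta<\epsilon/4$ and $n\ge2$.

(a) Every configuration that forces cleavage has more than $\frac{\epsilon}{2\delta}-\frac92$ camps and more than $n\big(\frac{\epsilon}{4\delta}-1\big)$ stubborn agents.

(b) If $\epsilon\le1/4$, some configuration with at most $\frac{\epsilon}{2\delta}+4$ camps forces cleavage. The sizes $k_1,k_2\ge1$ of the two factions can be prescribed, subject to $k_1+k_2=n$.
\end{thm}

\begin{proof}
(a) Let $h(z)$ be the common value of the $m_i$ at the consensus $z$, and put $\omega(z)=n/(n+b(z))$. While the set of visible camps is constant, $h$ is affine with slope $\omega$. As $z$ increases, $h$ jumps upward whenever a camp enters the window at $z+1$ or leaves it at $z-1$. Thus $h$ is nondecreasing, and by monotonicity the extrema
\[
\alpha=\max\{z\in I:\Pi(h(z)-\delta)\ge z\},\qquad
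\beta=\min\{z\in I: z\ge\alpha,\ \Pi(h(z)+\delta)\le z\}
\]
are attained. If $\alpha<\beta$, then $h(z)+\delta>z$ on $[\alpha,\beta)$ and $h(z)-\delta<z$ on $(\alpha,\beta]$. Monotonicity then gives
\begin{equation}\label{pull}
|h(z)-z|\le\delta\qquad\text{on }[\alpha,\beta].
\end{equation}

Consider a state in $[\alpha,\beta]^n$ with minimum $u$, maximum $v$, mean $y$ and spread $w=v-u\le1$. All free agents see each other, so $m_i=h(x_i)-\omega(x_i)(x_i-y)$. The mean over a window does not decrease when the window slides to the right. Hence
\begin{equation}\label{range}
h(u)+\omega(u)(y-u)\le m_i\le h(v)-\omega(v)(v-y).
\end{equation}
In particular $h(\alpha)\le m_i\le h(\beta)$, so the next state is again in $[\alpha,\beta]^n$.

Start from the consensus $\alpha$. As cleavage is forced, the spread exceeds $1$ at some first time. Use the notation above for the preceding state. Two of its values $m_i$ differ by more than $1-2\delta$, so $u<v$ and \eqref{pull} applies. With $\omega_0=\min(\omega(u),\omega(v))$, \eqref{range} gives
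\begin{equation}\label{tear}
1-2\delta<h(v)-h(u)-\omega_0w .
\end{equation}
By \eqref{pull}, the right side is at most $(1-\omega_0)w+2\delta\le1-\omega_0+2\delta$. So $\omega_0<4\delta$, which is the bound on the number of stubborn agents.

Suppose there are $M\le\frac1{2\delta}-\frac92$ camps. As $z$ runs over $[u,v]$, each camp enters or leaves the window at most once. An entry at $z$ and an exit just after $z$ are counted as two successive changes. Write $p=h(z)-z$. By \eqref{pull}, $|p|\le\delta$ before and after each change, so $h$ jumps by at most $2\delta$.

An entry at $z+1$ preserves $(n+b(z))(1-p)$, which is the sum of the distances from the visible opinions to $z+1$. Likewise, an exit preserves $(n+b(z))(1+p)$. So each change multiplies or divides $\omega$ by at most $\frac{1+\delta}{1-\delta}$, and on $[u,v]$
\[
\omega\le\omega_0\Big(\frac{1+\delta}{1-\delta}\Big)^M\le\omega_0\exp\Big(\frac{2\delta M}{1-\delta}\Big)\le \mathrm e\,\omega_0 .
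\]
Therefore $h(v)-h(u)\le2\delta M+\mathrm e\,\omega_0w$. Now \eqref{tear} yields
\[
1-2\delta<2\delta M+4(\mathrm e-1)\delta<2\delta M+7\delta\le1-2\delta,
\]
a contradiction.

(b) Let $q\ge2$ be the least integer with $(2q-1)\delta>1/2$. We use $2q+1\le\frac1{2\delta}+4$ camps in $[-2,2]\subset I$. For $0<d\le\delta$ put
\[
\tau=(2q-1)d,\qquad\lambda=\frac{2d}{1-d}<1,\qquad\zeta=\frac{\delta-d}{1+\lambda}.
\]
The difference $\tau-\zeta$ is continuous in $d$, is negative for small $d$, and exceeds $1/2$ at $d=\delta$. Since $\delta<1/4$, we can fix a rational $d<\delta$ with
\begin{equation}\label{choice}
1/2<\tau-\zeta<1-2\delta .
\end{equation}
Then $a:=1-\tau-2d>0$, because $\zeta<\delta-d$. Also $(2q-1)d>1/2\ge(2q-3)\delta$ gives $d>\delta/3$, so $0<\zeta<2d$.

Tile $[-1-\tau,1+\tau]$ by $[-a,a]$ and $q$ intervals of length $4d$ on each side. At the midpoint of each tile put a camp whose size is $N$ times the length of the tile. Here $N$ is large and makes all sizes integers.

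As $z$ runs over $[-\tau,\tau]$, the central camp stays visible. At the points $-\tau+2dl$, $0\le l<2q$, a right camp enters the window if $l$ is even and a left camp leaves it if $l$ is odd. Let $z$ lie between two consecutive such points. Let $t$ be the last entry point below $z$ and $t'$ the first exit point above $z$, so that $t'-t\in\{2d,6d\}$. The tiles of the visible camps fill $[t'-1-2d,\,t+1+2d]$. Hence $\sigma(z)=(t+t')/2$, which is the midpoint of the two consecutive points. So
\begin{equation}\label{corr}
|\sigma(z)-z|\le d,\qquad b(z)\ge b:=N(2-2d).
\end{equation}

Now shift the innermost right camp outward by $\zeta_1$ and the innermost left camp outward by $\zeta_2$, where
\[
d+\zeta_1+\lambda\zeta_2=r_1,\qquad d+\zeta_2+\lambda\zeta_1=r_2,\qquad r_j:=\delta\Big(1+\frac{k_j+1/2}{b}\Big).
\]
As $N\to\infty$ both $\zeta_j$ tend to $\zeta$, so we may assume $0<\zeta_j<2d$.

Every $z\in(\tau-\zeta_2,1)$ sees exactly the central camp and all right camps. These have $b$ members and mean $c_2=\tau+d+\lambda\zeta_1$. We have $c_2-r_2=\tau-\zeta_2$, and $c_2+r_2\to\tau-\zeta+2\delta<1$. So for large $N$ the interval $U_2=(c_2-r_2,c_2+r_2)$ is a well of capacity $k_2$. In the same way there is a well $U_1$ of radius $r_1$ and capacity $k_1$ with right endpoint $-\tau+\zeta_1$. By \eqref{choice}, the wells are more than $1$ apart for large $N$.

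Fix $\gamma\in(d,\delta)$. Condition (i) of Lemma \ref{lemfill} holds for large $N$. Between the wells, the shifts do not change which camps are visible. Both shifted camps are visible there, so $\sigma$ changes by at most $\lambda|\zeta_1-\zeta_2|\to0$. With \eqref{corr}, this gives (ii), and also (iii) between the wells.

On $(\tau-\zeta_2,1)$ we have $\sigma=c_2$, so (iii) holds. A point $z>1$ sees only right camps, so $\sigma(z)>0$ when it is defined. If it sees all of them, then $\sigma(z)=1-d+\zeta_1/q<1$. Otherwise the visible camps are equally spaced, from one below $z-1+4d$ to the last at $1+\tau-2d$, and $\sigma(z)<(z+\tau+2d)/2<z$. The left side is symmetric. Thus (iii) holds and Lemma \ref{lemfill} applies.
\end{proof}

\section{HK model with two stubborn opinions}\label{Sectwo}

We turn to the heterogeneous model of \cite{SGCC}, which has two camps. Let $\rho_*\in(0.2107,0.2108)$ be the unique root of $\rho^3+\rho^2-5\rho+1$ in $(0,1)$.

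\begin{thm}\label{thmtwo}
(a) If $\delta\le\rho_*\epsilon$, no configuration with at most two camps forces cleavage, whatever $n$ and the sizes and positions of the camps.

(b) If $\rho_*\epsilon<\delta<\epsilon\le1/3$, then for all sufficiently large $n$ some configuration of two equal camps, each with fewer than $n\delta/(\epsilon-\delta)$ members, forces cleavage.
\end{thm}

The cubic comes from two competing demands on the distance $D$ between the camps. In units of $\epsilon$, put
\[
D_-=\frac1\delta-2,\qquad D_+=1+\delta+\frac{1+\delta}{1-\delta}.
\]
At the noise levels in (a), camps too weak to hold the population can tear it only by pulling at the same time, and only if $D>D_-$. But the population cannot be stretched to see both camps if $D>D_+$. Clearing denominators shows that, for $0<\delta<1$, we have $D_-<D_+$ exactly when $\delta>\rho_*$.

\begin{proof}[Proof of Theorem \ref{thmtwo}(a)]
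We may assume $\delta>0$. Let the camps be at $0$ and $D$, with sizes $b_1\ge b_2$ after a reflection, and put $R=\delta(n+b_1)/b_1$. If there is at most one camp, set $D=0$ and go to Case 2.

\emph{Case 1: $R\le\min(1,D-1)$.} Then $(-R,R)$ is a well of capacity $n$. Start from the consensus $0$. By Lemma \ref{lemwell} and induction, the free agents stay in the well, all see the same agents, and have spread at most $2\delta<1$.

\emph{Case 2: $D=0$, or $D\le2$ and $R>D-1$.} We show that \eqref{sep} cannot survive a long run of squeezes. Suppose that it does, with $|\V_1|=k$, and let $u$ and $v$ be the least and greatest free opinions. A squeeze replaces $u$ by at least $\min(u,0)+\delta'$, and acts symmetrically on $v$. After boundedly many steps, therefore, $\V_1$ lies in $[0,D-1)$ and $\V_2$ lies in $(1,D]$. This is impossible if $D\le1$.

If $1<D\le2$, each member of $\V_1$ then sees exactly $\V_1$ and the first camp. So each further squeeze replaces $u$ by at least $ku/(k+b_1)+\delta'$, and similarly for $D-v$. Up to an error that decays geometrically along the run,
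\[
u+(D-v)\ge\delta'\,\frac{k+b_1}{b_1}+\delta'\,\frac{n-k+b_2}{b_2}\ge\delta'\,\frac{n+2b_1}{b_1}.
\]
For $\delta'$ close to $\delta$ the right side exceeds $R$. But \eqref{sep} gives $u+(D-v)<D-1<R$, a contradiction.

\emph{Case 3: $D>2$ and $R>1$.} Then $\theta_j=b_j/(n+b_j)<\delta$ for $j=1,2$. Start from a consensus. We show that the spread never exceeds $1$. In a state with spread at most $1$ and mean $y$, the value $m_i$ equals
\begin{equation}\label{three}
(1-\theta_1)y,\qquad y,\qquad\text{or}\qquad y+\theta_2(D-y),
\end{equation}
according as $i$ sees the first camp, no camp, or the second camp.

A camp seen by a free agent is within $2$ of $y$. So if at most one camp is seen, the next spread is at most $4\delta<1$. If both are seen, then $0<y<D$ and the next spread is at most $\delta D+2\delta$. This settles the case $D\le D_-$.

If $D>D_-$, then $D>D_+$, and it suffices to show by induction that the two camps are never both seen. This holds at a consensus. Suppose that the second camp, say, is not seen at time $t$ and is seen at time $t+1$. By \eqref{three}, the mean at time $t$ satisfies $y\ge D-1-\delta$. So every free opinion at time $t+1$ is at least $(1-\delta)(D-1-\delta)-\delta$. This exceeds $1$ because $D>D_+$, and the first camp is not seen.
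\end{proof}

For part (b), place camps of equal size $b$ at $0$ and $D$, where
\begin{equation}\label{Dcond}
\max(2+\delta,\ 4-6\delta)<D<\min(3,\ 2+4\delta).
\end{equation}
Put $r(k)=\delta(k+b)/b$. Write $P_k$ for any state with $k$ free agents at $0$ and the others at $D$. A state in $[0,D]^n$ is \emph{split} if some open subinterval of $[0,D]$ of length greater than $1$ contains no opinion.

\begin{lem}\label{lemgather}
Let $1/5<\delta<1$, $r(n)>1$, and assume \eqref{Dcond}.

(i) From a regular split state with $k$ free agents to the left of the empty interval, moves lead to $P_k$.

(ii) From any regular state, moves lead either to some $P_k$ with $r(k),r(n-k)\le1$, or to every regular consensus.
\end{lem}

The proof is in the Appendix.

\begin{proof}[Proof of Theorem \ref{thmtwo}(b)]
If $\delta\le1/2$, take $D=1/\rho_*-2\in(2.74,2.75)$, the common value of $D_-$ and $D_+$ at $\rho_*$. If $\delta>1/2$, take any $D\in(2+\delta,3)$. In both cases \eqref{Dcond} holds and $D_-<D<D_+$.

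Let $b$ be the largest integer with $\theta:=b/(n+b)<\delta$. Then $r(n)>1$ and $\theta=\delta-O(1/n)$. Put $k_0=\lceil1/\delta\rceil$. Maximality gives $b\ge\delta(n+b)-1$, so $r(k_0)\le r(n-k_0)\le1$ for $n\ge2k_0$.

Whenever $r(k),r(n-k)\le1$, the intervals of radius $r(k)$ about $0$ and $r(n-k)$ about $D$ are wells of capacities $k$ and $n-k$, and $0<k<n$. Their distance is $D-\delta-\delta/\theta$, which exceeds $1$ for large $n$. Let $A$ be the set of states that, for some such $k$, have $k$ agents in the first well and $n-k$ in the second. It is open. By Lemma \ref{lemwell} no agent leaves its well once $A$ is entered, so \eqref{sep} holds from then on. By Lemmas \ref{lemcontrol} and \ref{lemgather}, it remains to find moves from one regular consensus to a split state with $k_0$ agents on the left.

Since $D<D_+$, we can choose $v_*\in(D-1-\delta,D-1)$ with $(1-\delta)v_*<1+\delta$. Note that $v_*>1$. Choose $w$ with $D-1<w<\min(2,v_*+\delta)$. Then choose $u\in(1-\delta,1)$ so close to $1$ that $w-u<1$ and $(1-\delta)v_*<u+\delta$. These choices do not depend on $n$, and
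\[
\max_{1\le v\le v_*}|u-(1-\delta)v|<\delta .
\]

Let $X(v)$ be the state with the first $k_0$ agents at $u$ and the others at $v$. For $1<v\le v_*$, formula \eqref{three} gives $m_i=(1-\delta)v+O(1/n)$ for the first group and $m_i=v+O(1/n)$ for the second, uniformly in $v$. A consensus at a point $v$ slightly above $1$ can be moved to $X(v)$. For large $n$, small steps in $v$ then lead to $X(v_*)$, and one more move leads to $X(w)$.

In $X(w)$ the first group sees the camp at $0$ and the second sees the camp at $D$. With $y$ the mean, their values $m_i$ are $m^-=(1-\theta)y$ and $m^+=y+\theta(D-y)$. For large $n$ we have $m^+-m^-=\theta D>1-2\delta$, because $D>D_-$. Also $m^--\delta<D-1$ and $m^++\delta>1$. Hence
\[
\min(D,m^++\delta)-\max(0,m^--\delta)>1,
\]
and moving the two groups apart gives the required split state.
\end{proof}

\section{An example}\label{Secex}

The effect already occurs with two free agents and two stubborn agents. Take $\epsilon=1/3$, $\delta=0.15$ and stubborn opinions $0$ and $0.95$. In units of $\epsilon$, this is $\delta=0.45$, $D=2.85$ and $b=1$. Condition \eqref{Dcond} holds, $r(1)=0.9$ and $r(2)=1.35$. Each camp has a well of radius $0.9$ and capacity one, and the wells are $1.05$ apart. The moves
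\[
(1.425,\,1.425)\ \to\ (0.99,\,1.86)\ \to\ (0.6,\,2.25)
\]
put one agent in each well; in the middle state $m=(0.95,\,1.9)$. By Lemmas \ref{lemcontrol}, \ref{lemwell} and \ref{lemgather}, the configuration forces cleavage. Without the stubborn agents, the same noise, if centered, a.s.\ synchronizes the pair \cite{SCH}.

The example also shows that Theorem 3.4(i) of \cite{SGCC}, stated there without proof, needs a further restriction on $\delta$. Its hypotheses hold when both free agents start at $0$, and it would bound the limiting spread by $0.3$ in the original units. In fact the spread eventually stays above $0.35$.

\section{Conclusions}\label{Secconc}

Cleavage that is robust to noise and to the initial state does not require any difference among the agents who split. Stubborn groups of limited capacity can impose it whenever $0<\delta<\epsilon$ and the opinion interval is long enough. About $\epsilon/(2\delta)$ stubborn opinions are needed for weak noise, and two suffice for large populations exactly when $\rho_*<\delta/\epsilon<1$. The configurations are chosen to suit $n$ and $\delta$. The proofs rely on rare noise sequences and give no useful estimate of the time to cleavage, which remains open.

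\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lemcontrol}]
Call $z\in I^n$ \emph{good} if there are a neighborhood $O$ of $z$ in $I^n$, an integer $T$ and $p>0$ such that $P\{x(T)\in A\}\ge p$ whenever $x(0)\in O$. Points of $A$ are good.

Let $z$ be good, and let $y\in I^n$ satisfy $\|y-z\|_\infty<\delta$. The vector $z-y$ is in the support of the noise vector $\xi$, and $\Pi$ is continuous. So $P\{\Pi(y'+\xi)\in O\}$ has a positive lower bound for $y'$ near $y$. The map $x\mapsto(m_i(x))_i$ is continuous at regular states. By backward induction along moves, every regular state is therefore good.

Every $y\in I^n$ is at distance less than $\delta$ from a regular state. Cover $I^n$ by finitely many of the resulting neighborhoods of points $y$. As $A$ cannot be left, we obtain $T$ and $p>0$ with $P\{x(T)\in A\}\ge p$ for all $x(0)$. The Markov property gives $P\{x(lT)\notin A\}\le(1-p)^l\to0$.
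\end{proof}

\begin{proof}[Proof of Lemma \ref{lemwell}]
The number $k$ is at most the capacity exactly when $br/(k+b)\ge\delta$. In that case, an agent that sees $l$ free agents, $1\le l\le k$, has
\[
|m_i-c|<\frac{lr}{l+b}\le\frac{kr}{k+b}\le r-\delta .
\]
Its next opinion is within $\delta$ of $m_i$, also when $\Pi$ acts, and so lies in the well. The second claim follows from $m_i-z=b(c-z)/(k+b)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemfill}]
Let $A$ be the open set of states with $k_j$ agents in $U_j$ for every $j$. By Lemma \ref{lemwell}, no agent leaves its well once $A$ is entered. By Lemma \ref{lemcontrol}, it suffices to reach $A$ by moves. Put $\eta=(\delta-\gamma)/2$.

If a regular state lies in $[u,v]^n$ with $[u,v]\supset[c_1,c_s]$, then (iii) gives $m_i\in[u-\gamma,v+\gamma]$. So one move brings all agents into $[\min(u+\eta,c_1),\max(v-\eta,c_s)]$. Repeating this, we reach $[c_1,c_s]^n$.

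By (i), an agent in $U_j$ has $|m_i-c_j|<\delta$, so it can be moved to $c_j$ and held there, wherever the other agents are. By (ii), an agent in $[c_1,c_s]$ outside the wells has $|m_i-x_i|\le\gamma$, so it can be walked in either direction by steps of length at most $\eta$. We can therefore bring every agent to the center of a well.

Suppose that $U_j$ now holds more than $k_j$ agents. They see no other free agent. By Lemma \ref{lemwell} they can be walked together toward either adjacent well, until one of them can be placed just outside $U_j$ while the rest stay inside. That agent is then walked to the center of the adjacent well, with all others held at their centers.

If the state is not in $A$, some well is over capacity and some well is under capacity. Pass one agent from well to well, from the former to the nearest well under capacity. Each intermediate well is over capacity when it receives the agent, so this is possible. The total number of vacancies drops by one, and repetition leads to $A$.
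\end{proof}

\begin{proof}[Proof of Lemma \ref{lemgather}]
(i) Let $(a,a')$ be the empty interval. Agents in $[0,a]$ have $m_i\in[0,a]$, so they can be moved into $[0,\max(0,a-\delta/2)]$. Treat the right side symmetrically and repeat.

(ii) If all opinions lie in $[-a,D+a]$, so do all $m_i$, and a move replaces $a$ by $\max(0,a-\delta/2)$. Thus we reach $[0,D]^n$. We claim that a split state can then be reached. Suppose not.

Use only moves that stay in $[0,D]^n$ and give equal opinions to agents with equal $m_i$. Such moves do not increase the number $q$ of distinct values $m_i$. Take a reachable state with least $q$, and let the values be $\mu_1<\dots<\mu_q$. By minimality,
\begin{equation}\label{apart}
\mu_{j+1}-\mu_j\ge2\delta ,
\end{equation}
since otherwise two groups could be merged. Moreover $\mu_1\le1-\delta$, or all agents could be moved into $(1,D]$, giving a split state. Likewise $\mu_q\ge D-1+\delta$, so $q\ge2$.

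Let $\nu_j$ be the point of $[\delta,D-\delta]$ nearest to $\mu_j$. By \eqref{apart}, $\nu_j=\mu_j$ for $1<j<q$, while $\mu_1\le\nu_1\le\mu_1+\delta$ and $\nu_q\le\mu_q$. For $j<q$ and any small $\eta>0$, we can move the first $j$ groups into $[0,\nu_j-\delta+\eta]$ and the others into $[\nu_{j+1}+\delta-\eta,D]$. The result is not split, so
\begin{equation}\label{close}
0\le\nu_{j+1}-\nu_j\le1-2\delta .
\end{equation}
Hence $\delta\le1/2$, which gives $\nu_1\le1-\delta$ and $\nu_q\ge D-1+\delta$. By \eqref{Dcond},
\[
(q-1)(1-2\delta)\ge D-2+2\delta>2(1-2\delta).
\]
So $q\ge4$, and $\mu_{q-1}-\mu_2\ge2\delta>D-2-2\delta$. It follows that $\mu_2<1+\delta$ or $\mu_{q-1}>D-1-\delta$. By symmetry assume the former. By \eqref{close} we also have $\mu_3-\mu_1\le2-3\delta$.

For $\delta'<\delta$ close to $\delta$, move the groups to
\[
z_1=\mu_1+\delta',\qquad z_2=\mu_2-\delta',\qquad z_3=\mu_3-\delta',\qquad z_j=\mu_j\quad(j\ge4).
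\]
These points are in increasing order, and $0<z_1<z_2<1$. Since $\delta>1/5$,
\[
z_3-z_1\le2-3\delta-2\delta'<1,\qquad z_4-z_2\ge4\delta+\delta'>1 .
\]
So the first two groups both see exactly the camp at $0$ and the first three groups. Their values $m_i$ coincide, contradicting the minimality of $q$. This proves the claim, and by (i) we reach some $P_k$.

If $r(k),r(n-k)\le1$, we are done. Otherwise, by symmetry, $r(k)>1$, that is, $b/(k+b)<\delta$. Hold the other $n-k$ agents at $D$. At a common opinion $z\in[0,D-1)$, the $k$ agents have $|m_i-z|\le b/(k+b)$. So they can be walked together to the right until they first enter $(D-1,D)$. All free agents then see the same agents, and one move gives a consensus. At a consensus $z$ we have $|m_i-z|\le b/(n+b)<\delta$, so it can be walked to any regular consensus.
\end{proof}

\end{document}
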